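# On the Trade-off Between Regret and Computation in Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Markov decision process is assembled from copies of a few subMDPs, an agent can share both data and computation among the copies. We determine how far the two savings can be had together. We consider $K$ classes of subMDPs, each with at most $M$ states and at most a fixed number $E\ge2$ of exits, joined at $L$ exit states in all. The graph of possible transitions is known, is acyclic, and has bounded branching and polylogarithmic depth. We give an agent whose regret over $T$ episodes is $\epsilon T+\tilde O(KM/\epsilon)$. Its total running time is $T+L+M\min\{L,K\epsilon^{-(E-1)/2}\}$, up to logarithms and an arbitrarily small power of $1/\epsilon$. Under the randomized Strong Exponential Time Hypothesis, this trade-off has the optimal exponents when the sizes are powers of $T$ and the time budget exceeds $T+L$. In that setting, nearly minimax regret is always attainable in time almost linear in $T+L$ if and only if $E\le5$.

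## 1 Introduction

Wen et al. [2020] identified two benefits of repeated subMDPs. Pooling data across copies makes regret depend on the number of distinct subMDPs. Solving each distinct subMDP for a list of *exit profiles*, which assign values to its exits, can make planning cheaper. Their general-purpose list has at least $\epsilon^{-E}$ members at accuracy $\epsilon$, and their agent solves all of them in every episode. They close by asking for a theory of the trade-off among solution quality, samples and computation.

In a flat tabular MDP there is little to trade. Q-learning attains the minimax regret, up to horizon and logarithmic factors, in about the time needed to read its observations [Jin et al., 2018]. We show that repeated structure changes this. With $n$ observations per distinct state, the data support accuracy $n^{-1/2}$. With $n$ operations per distinct state, computation supports accuracy $n^{-2/(E-1)}$ and, in the worst case, no better, unless the agent can afford to solve every copy separately. The two rates meet at five exits.

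**Contributions:** All results concern the model of Section 2, with a fixed number of exits, and ignore factors polynomial in the horizon. First, we show that about $\epsilon^{-(E-1)/2}$ exit profiles per state preserve the suboptimality of *every* policy, up to a constant factor and an additive $\epsilon$. Second, we use this to build a learner whose computation over its whole lifetime costs about as much as planning once and reading its data. Third, we prove a matching lower bound for all agents, whether or not they use options, assuming the randomized Strong Exponential Time Hypothesis (SETH). Together these give the optimal regret exponent as a function of the time budget.

## 2 Problem formulation

Consider an episodic MDP $\mathcal M$ with initial state $s_0$, terminal state $s_e$, two actions, and rewards in $[0,1]$ with means $\bar r$. The agent is given a **skeleton**, which lists at most two possible successors for each state-action pair. Every path in the skeleton has at most $H$ steps. The transition probabilities $P$ and the reward distributions are unknown. Larger action sets and successor lists can be replaced by binary trees, at a logarithmic cost in $H$. The size $M$ below then counts listed transitions.

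As in Wen et al. [2020], the non-terminal states are partitioned into subMDPs. The *exits* of a subMDP are the listed successors that lie outside it. Two subMDPs are *equivalent* if a bijection of their internal states and exits preserves skeletons, probabilities and rewards. We assume:

- there are at most $K$ equivalence classes, and the bijections are known;
- each subMDP has at most $M$ states and at most $E=d+1$ exits, where $d\ge1$ is a constant;
- there are at most $L$ exit states in total.

We fix one *representative* subMDP per class. An *entry* is $s_0$ or a non-terminal exit state. For each entry $i$, the input gives the corresponding representative state $s_i$ and the exits $e_{i,0},\dots,e_{i,d}$ of its subMDP. We put $s_e$ in place of any exit that is missing or cannot be reached from $i$ within the subMDP, so the graph on entries is acyclic. The input has size $O(KM+L)$, although $\mathcal M$ may have about $LM$ states. Classes without entries are omitted, so we may take $K\le L$.

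A policy $\pi$ maps the states and actions of the current episode to an action. Its **loss** is $\Delta(\pi)=V^*(s_0)-V^\pi(s_0)$. An agent interacts for a known number $T$ of episodes, and its **regret** is $TV^*(s_0)$ minus its expected total reward. Its **running time** counts all its operations over the $T$ episodes on a random access machine. Observed rewards have $O(\log T)$ bits.

The notation $\tilde O$ hides factors polynomial in $H$ and in the logarithms of the other parameters. The polynomial may depend on $E$ and on a fixed constant $\zeta>0$.

## 3 Defining loss graphs

For planning, it is enough that each exit profile has one good option. A learner needs more. It must visit poorly known states while giving up little reward, so it needs the price of every deviation from optimal behavior.

**Definition 1 (Loss graph)** *Let $\bar c=(4d+3)H$. A loss graph consists of the following.*

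- *Nodes $\nu$, each labelled by a representative state $s$. For each possible successor $s'$ of $s$, there is a pointer $\nu[s']$ to a node labelled $s'$, or to $s'$ itself if it is an exit.*
- *Costs $c(\nu,a)\in[0,\bar c]$, with $\min_a c(\nu,a)=0$.*
- *A start node $\nu_i$ labelled $s_i$ for each entry $i$.*

A trajectory determines a sequence of nodes. It moves to $\nu_i$ when it enters a subMDP at $i$, and follows pointers inside the subMDP. Let $C(\pi)$ be the expected total cost under $\pi$. The graph is **$\alpha$-accurate** for an MDP if, in that MDP,

$$\Delta(\pi)\le 2C(\pi)+\alpha\quad\text{and}\quad C(\pi)\le2\Delta(\pi)+\alpha\qquad\text{for all }\pi. \tag{1}$$

**Proposition 1** *Fix $E\ge2$ and $\zeta>0$, and let*

$$\mathsf P(\alpha)=\min\left\{LM,\ \alpha^{-\zeta}\left(L+KM\alpha^{-(E-1)/2}\right)\right\}.$$

*Given $\alpha\in(0,1]$ and a model whose probabilities and mean rewards have $\tilde O(1)$ binary digits, an $\alpha$-accurate loss graph can be built in time $\tilde O(\mathsf P(\alpha))$.*

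The proof is in Appendix B. Each node is a state paired with an exit profile. Profiles are created on demand, and the current profile is rounded to a stored one after every step.

## 4 Learning with Limited Computation

### 4.1 Algorithm

The agent pools the observations of equivalent state-action pairs. Between episodes, it forms empirical estimates $\hat r,\hat P$ from the first $n$ observations of each pair, where $n$ is the largest available power of two. The pair's *uncertainty* is $u=\min\{1,\iota/n\}$, for a suitable integer $\iota=O(\log(KMHT))$. An unobserved pair has $u=1$, estimated reward zero and uniform estimated transitions. For each listed transition, let $\bar P$ be the smallest value taken so far by

$$\frac{\hat P+2Hu}{1-1/(4H)}.$$

Neither $u$ nor $\bar P$ ever increases.

The agent works in phases, each with a fixed loss graph and an accuracy $\alpha$. Set

$$\Gamma=3H^2\bar c,\qquad \gamma=\frac{\alpha}{48^2\Gamma^2H},\qquad\theta=\frac{\gamma\alpha}{16H}.$$

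Let $\Theta$ contain $0$ and the numbers $(1+1/H)^{-j}$, $j=0,1,\dots$, down to the first one below $\theta$. For $t\ge0$, let $[t]$ be the least element of $\Theta$ that is at least $\min\{t,1\}$.

For a node $\nu$ labelled $s$ and a vector $w\in\Theta^E$, define the *exploration value*

$$W(\nu,w)=\Big[\max_a\Big\{u(s,a)-\gamma\,c(\nu,a)+\sum_{s'}\bar P(s'|s,a)\,W(\nu[s'],w)\Big\}\Big], \tag{2}$$

where the value of the $j$-th exit is $w_j$. The maximum is nonnegative because some action has zero cost. For entries, define $W(s_e)=0$ and

$$W(i)=W(\nu_i,w^i),\qquad w^i=(W(e_{i,0}),\dots,W(e_{i,d})). \tag{3}$$

After entering a subMDP at $i$, the *greedy policy* takes the maximizing actions in (2) with $w=w^i$.

---

**Algorithm 1:** Learning with Loss Graphs

**Input:** skeleton, number of episodes $T$, target accuracy $\epsilon$

**for** $k=0,1,\dots$, until $T$ episodes have been played, **do**

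1. Set $\alpha=\alpha_k=2^{-k}H\bar c$. Build a $\min\{\alpha,1\}$-accurate loss graph for the current empirical model.
2. If $3\alpha\le\epsilon$, take zero-cost actions in all remaining episodes.
3. Otherwise, while $W(s_0)>\gamma\alpha$, play the greedy policy for one episode and then update the estimates and $W$.

---

### 4.2 Regret Bound

**Theorem 1 (Upper Bound)** *Fix $E\ge2$ and $\zeta>0$. For every MDP as in Section 2 and every $\epsilon\in(0,1]$, Algorithm 1 has*

$$\mathrm{Regret}\le\epsilon T+\tilde O(KM/\epsilon),\qquad \mathrm{Time}=\tilde O(T+\mathsf P(\epsilon)).$$

*The expected number of episodes in which its policy has loss above $\epsilon$ is $\tilde O(KM/\epsilon^2)$.*

The proof is in Appendix A. When $KM\le T$, the choice $\epsilon=\sqrt{KM/T}$ gives regret $\tilde O(\sqrt{KMT})$.

The running time rests on a separation of two precisions. Losses need fine additive precision, but they are computed only logarithmically many times. Exploration values must track the data, but they need only coarse multiplicative precision, and they never increase within a phase. Each of them therefore changes only $\tilde O(1)$ times.

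## 5 Limits of Learning with Limited Computation

**Assumption 1 (Randomized SETH)** *For every $c<1$, there is a $k$ such that no bounded-error randomized algorithm decides $k$-SAT on $n$ variables in time $O(2^{cn})$.*

Call exponents $(\kappa,\mu,\lambda)$ *admissible* if $0\le\kappa\le\lambda$, $\lambda>0$, $\mu>0$ and $\kappa+\mu<1$. Let $\mathcal F_T$ be the set of MDPs from Section 2 with

$$K\le T^\kappa+4,\qquad M\le T^\mu,\qquad L\le T^\lambda,\qquad H\le\log^2T.$$

**Theorem 2 (Lower Bound)** *Suppose Assumption 1 holds. Fix $E\ge2$, admissible exponents, $\omega>0$, and $\beta$ with*

$$\max\{1,\lambda\}\le\beta<\mu+\min\left\{\lambda,\ \kappa+\omega\,\frac{E-1}{2}\right\}.$$

*No agent has both running time $O(T^\beta)$ and regret $O(T^{1-\omega})$ on $\mathcal F_T$, even if it is given the true model.*

The hard instances meet both conditions by which Wen et al. [2020] define hierarchical structure: $KM$ and the number of exit states are polynomially smaller than the number of states. The construction uses a small subMDP whose optimal actions spell out a string encoded in its exit profile.

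**Proposition 2 (Reader)** *Let $b\ge1$ and $h=2^{-b}$. There is a map $x:\{\pm1\}^b\to(-1,1)\cap h\mathbb Z$ with the following property. For each position $t_0\in\{1,\dots,b\}$ and set $B\subseteq\{\pm1\}$, there is an acyclic subMDP with $2b+1$ internal states and exits $e_-,e_+$ such that, under any exit profile $J$ with $J(e_+)-J(e_-)=2x(\sigma)$, its start state has optimal value*

$$J(e_-)+\frac b2+x(\sigma)+\frac{x(\sigma)^2}2+h^2\,\mathbf 1[\sigma_{t_0}\in B].$$

At accuracy about $4^{-b}$, an exit profile can therefore pass $(E-1)b$ bits to a subMDP, and identical copies can pose different search problems. Appendix C proves both statements.

## 6 Summary of Results

**Corollary 1** *Suppose Assumption 1 holds. Fix $E\ge2$, admissible exponents and $\beta>\max\{1,\lambda\}$. Let $\rho^*$ be the infimum of the $\rho$ for which some agent has time $O(T^\beta)$ and regret $O(T^\rho)$ on $\mathcal F_T$. Then*

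$$\rho^*=\begin{cases}\max\left\{\dfrac{1+\kappa+\mu}2,\ 1-\dfrac{2(\beta-\kappa-\mu)}{E-1}\right\}&\text{if }\beta<\lambda+\mu,\\[3mm]\dfrac{1+\kappa+\mu}2&\text{if }\beta>\lambda+\mu.\end{cases}$$

The proof is in Appendix D. Table 1 restates the result.

| total time budget $\mathsf B$ | optimal regret |
|---|---|
| $T+L\ll\mathsf B\ll LM$, with $E\le5$ | $\sqrt{KMT}$ |
| $T+L\ll\mathsf B\ll LM$, with $E\ge6$ | $\sqrt{KMT}+T\,(KM/\mathsf B)^{2/(E-1)}$ |
| $\mathsf B\gg T+LM$, with any fixed $E$ | $\sqrt{KMT}$ |

Table 1: The trade-off under the conditions of Corollary 1, up to arbitrarily small powers of $T$. Here $\ll$ denotes a polynomial gap.

For an example, take a constant number of classes, $M=\sqrt T$ and $L=T$. The minimax regret exponent is $3/4$. With five exits, it is reached with any time exponent above $1$. With six exits, it requires time exponent $9/8$, and the best regret exponent tends to $4/5$ as the time exponent falls to $1$.

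## 7 Related work

Storing local policies for many exit values goes back to Hauskrecht et al. [1998] and Parr [1998]. Watanabe et al. [2024a,b] approximate and cache Pareto curves of components for model checking. These works assume a known model. The sample complexity of hierarchical learning has been studied by Robert et al. [2023] and Jonsson et al. [2026], among others. Kane et al. [2022] prove a computational-statistical gap for linear function approximation, and Balaji et al. [2019] prove hardness of exact planning over exponentially long horizons. We know of no published work with matching regret and time bounds for repeated subMDPs.

Several of our tools are borrowed. The exponent $(E-1)/2$ is the classical one for polytope approximation [Dudley, 1974]. The norms in Appendix B are a functional version of Macbeath regions. Their counting bound, and the idea of searching a hierarchy of them, follow Arya et al. [2017]; we prove the versions we need. The basis computation is the barycentric spanner method of Awerbuch and Kleinberg [2008].

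Bonuses of order $1/n$ come from Ménard et al. [2021], and the phase-wise comparison of estimated and true losses follows Agarwal et al. [2014]. Charging updates to monotone changes is in the style of Even and Shiloach [1981]. The reader adapts the folding construction of the square function in Yarotsky [2017]. The reduction from SETH [Impagliazzo and Paturi, 2001] splits variables as in Williams [2005].

## 8 Concluding Remarks

In this model, the planning cost in Wen et al. [2020] can be improved in two ways. The accuracy exponent falls from $E$ to $(E-1)/2$, and the cost is paid logarithmically many times in place of once per episode. Under SETH, no further polynomial improvement is possible at the budgets we consider. We have not optimized the dependence on $H$, which is worse than in their regret bound. We also leave open budgets below $L$, and numbers of exits that grow with $T$.

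## References

- Agarwal, Hsu, Kale, Langford, Li, Schapire. Taming the monster. ICML, 2014.
- Arya, da Fonseca, Mount. Optimal approximate polytope membership. SODA, 2017.
- Auer, Cesa-Bianchi, Freund, Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Awerbuch, Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- Balaji, Kiefer, Novotný, Pérez, Shirmohammadi. On the complexity of value iteration. ICALP, 2019.
- Dudley. Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory, 1974.
- Even, Shiloach. An on-line edge-deletion problem. JACM, 1981.
- Hauskrecht, Meuleau, Kaelbling, Dean, Boutilier. Hierarchical solution of Markov decision processes using macro-actions. UAI, 1998.
- Impagliazzo, Paturi. On the complexity of $k$-SAT. JCSS, 2001.
- Jin, Allen-Zhu, Bubeck, Jordan. Is Q-learning provably efficient? NeurIPS, 2018.
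- Jonsson, Kaufmann, Tedeschi, Steccanella. Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294, 2026.
- Kane, Liu, Lovett, Mahajan. Computational-statistical gaps in reinforcement learning. COLT, 2022.
- Ménard, Domingues, Jonsson, Kaufmann, Leurent, Valko. Fast active learning for pure exploration in reinforcement learning. ICML, 2021.
- Parr. Flexible decomposition algorithms for weakly coupled Markov decision problems. UAI, 1998.
- Robert, Pike-Burke, Faisal. Sample complexity of goal-conditioned hierarchical reinforcement learning. NeurIPS, 2023.
- Watanabe, van der Vegt, Hasuo, Rot, Junges. Pareto curves for compositionally model checking string diagrams of MDPs. arXiv:2401.08377, 2024a.
- Watanabe, van der Vegt, Junges, Hasuo. Compositional value iteration with Pareto caching. arXiv:2405.10099, 2024b.
- Wen, Precup, Ibrahimi, Barreto, Van Roy, Singh. On efficiency in hierarchical reinforcement learning. NeurIPS, 2020.
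- Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. Theor. Comput. Sci., 2005.
- Yarotsky. Error bounds for approximations with deep ReLU networks. Neural Networks, 2017.

# Appendices

## A Proof for Theorem 1

Regard the observations of each representative pair as an i.i.d. sequence drawn in advance. Apply the Hoeffding and Bernstein inequalities, with a union bound over pairs and over powers of two up to $HT$. For a suitable $\iota$, with probability at least $1-1/(HT)$, all estimates at all times satisfy

$$|\hat r-\bar r|\le\sqrt u,\qquad|\hat P-P|\le\sqrt{Pu}+u.$$

Call this the good event. Equations (4) and (5) and Lemmas 1 and 2 are asserted on this event. Since $\sqrt{Pu}+u\le P/(4H)+2Hu$, we have

$$P\le\bar P\le(1+1/H)P+6Hu. \tag{4}$$

Let $U(\pi)$ be the expected sum of the current uncertainties along an episode of $\pi$. Quantities without hats refer to the true MDP, and quantities with hats to the current empirical model.

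Couple the trajectories of $\pi$ in the two models until they first differ. Each step separates them with probability at most $2\sqrt u$. By Cauchy–Schwarz, they separate at all with probability at most $2\sqrt{HU(\pi)}$. Total rewards are at most $H$ and total costs at most $H\bar c$, and the reward estimates add an error of at most $\sqrt{HU(\pi)}$. Hence, for any loss graph,

$$|\hat V^\pi(s_0)-V^\pi(s_0)|\le\Gamma\sqrt{U(\pi)},\qquad|\hat C(\pi)-C(\pi)|\le\Gamma\sqrt{U(\pi)}. \tag{5}$$

**Lemma 1** *Every policy $\pi$ satisfies $U(\pi)\le H(W(s_0)+\gamma C(\pi))$. If $W(s_0)>\gamma\alpha$, then the greedy policy $\pi$ satisfies $\gamma(\alpha+C(\pi))\le416\,H\,U(\pi)$.*

**Proof:** Write $W$ for the exploration value at the current step and $W'$ for the value at the next. By (4), any action satisfies $W\ge\min\{1,\,u-\gamma c+\mathbb EW'\}$. Future uncertainties sum to at most $H$. Backward induction therefore shows that $W$ is at least the expected future sum of $u/H-\gamma c$. This is the first claim.

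For the greedy action, use $[t]\le(1+1/H)t+\theta$, inequality (4), $W'\le1$, and the fact that there are at most two successors. These give

$$W\le\theta+26Hu-\gamma c+(1+1/H)^2\,\mathbb EW'.$$

Unrolling over at most $H$ steps multiplies each term by a factor in $[1,8]$. Thus

$$W(s_0)+\gamma C(\pi)\le8H\theta+208HU(\pi).$$

Since $8H\theta=\gamma\alpha/2$, the second claim follows. **q.e.d.**

**Lemma 2** *Let $C_k$ be the true expected cost in the graph of phase $k$. For all $\pi$,*

$$\Delta(\pi)\le3(C_k(\pi)+\alpha_k),\qquad C_k(\pi)\le3(\Delta(\pi)+\alpha_k).$$

**Proof:** For $k=0$, both $\Delta$ and $C_0$ are at most $\alpha_0$. Suppose the claim holds for $k$, and put $\alpha'=\alpha_k/2$. Phase $k$ ends with $W(s_0)\le\gamma\alpha_k$. At that moment, Lemma 1 gives

$$\Gamma\sqrt{U(\pi)}\le\frac{\sqrt{\alpha_k(\alpha_k+C_k(\pi))}}{48}\le\frac{\alpha_k+C_k(\pi)}{48}\le\frac{\Delta(\pi)}{16}+\frac{\alpha'}4.$$

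By (5), every policy has empirical value at most $V^*(s_0)+\alpha'/4$, and an optimal policy has empirical value at least $V^*(s_0)-\alpha'/4$. Omitting the argument $\pi$, we obtain

$$|\hat\Delta-\Delta|\le\frac\Delta{16}+\frac{\alpha'}2,\qquad|\hat C_{k+1}-C_{k+1}|\le\frac\Delta{16}+\frac{\alpha'}4.$$

The new graph satisfies (1) in the empirical model with accuracy $\alpha'$. Substituting gives

$$\tfrac{13}{16}\Delta\le2C_{k+1}+2\alpha',\qquad C_{k+1}\le\tfrac{35}{16}\Delta+\tfrac94\alpha'.$$

These imply the claim for $k+1$. **q.e.d.**

**Regret.** Let $\pi^t$ be the policy of episode $t$, and let $U_t=U(\pi^t)$ at the start of that episode. An episode visits a representative pair at most $H$ times. In the $j$-th episode that visits it, for $j\ge2$, its uncertainty is at most $2\iota/(j-1)$. Therefore

$$\mathbb E\sum_tU_t\le2KMH\big(1+2\iota(1+\ln T)\big)=\tilde O(KM).$$

On the good event, the policy of step 2 has zero cost, so its loss is at most $\epsilon$ by Lemma 2. In step 3 we have $\alpha>\epsilon/3$, and the two lemmas give

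$$\Delta(\pi^t)\le\frac{1248HU_t}\gamma=\tilde O(U_t/\epsilon),\qquad1\le\frac{416HU_t}{\gamma\alpha}=\tilde O(U_t/\epsilon^2).$$

Summing the first inequality bounds the regret. Summing the second bounds the number of episodes spent in step 3. The complement of the good event adds at most $1$ to each expectation.

**Running time.** This part does not use the good event. There are $\tilde O(1)$ phases. Each loss graph has construction time, and hence size, $\tilde O(\mathsf P(\epsilon))$. Since $|\Theta|^E=\tilde O(1)$, equations (2) and (3) define $\tilde O(\mathsf P(\epsilon))$ quantities per phase.

Each quantity has a fixed list of $\tilde O(1)$ inputs. For (2), these are at most four other values and the estimates of two pairs. For (3), they are $E$ exit values and the table $W(\nu_i,\cdot)$. After each episode, we use a priority queue to recompute, in dependency order, only the quantities with a changed input.

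The equations are monotone in $u$, $\bar P$ and $w$. So within a phase no quantity increases, and each changes at most $|\Theta|$ times. Each estimate changes $O(\log(HT))$ times. Every quantity is thus recomputed $\tilde O(1)$ times. Acting and recording observations cost $\tilde O(T)$. **q.e.d.**

## B Proof for Proposition 1

For the bound $LM$, compute $V^*$ and $Q^*$ by backward induction. Make one node for each entry and each state of its subMDP, with cost $V^*(s)-Q^*(s,a)$. Telescoping gives $C=\Delta$. The rest of this appendix proves the other bound. Implicit constants may depend on $d$ and $\zeta$, and $|\cdot|$ is the Euclidean norm.

### B.1 Local norms on exit profiles

Fix a representative state $s$. Under the exit profile $(0,x)$, with $x\in\mathbb R^d$, a policy started at $s$ has an affine value $\ell_\pi(x)$. Its gradient is a vector of exit probabilities. The optimal value $f=f_s=\max_\pi\ell_\pi$ is thus convex and 1-Lipschitz. Each *local loss* $\phi_\pi=f-\ell_\pi$ is convex and nonnegative. Define

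$$F(x)=f(x)+|x|^2/2,\qquad D(x,v)=F(x+v)+F(x-v)-2F(x).$$

The function $D(x,\cdot)$ is convex and even, and $|v|^2\le D(x,v)\le2|v|+|v|^2$. For $\delta\in(0,1]$, let $\|\cdot\|_{x,\delta}$ be the norm with unit ball $\{v:D(x,v)\le\delta\}$. For $\delta\le\delta'\le1$,

$$\frac{|v|}{\sqrt\delta}\le\|v\|_{x,\delta}\le\frac{3|v|}\delta,\qquad\|v\|_{x,\delta'}\le\|v\|_{x,\delta}\le\frac{\delta'}\delta\|v\|_{x,\delta'}. \tag{6}$$

Call two norms *comparable* if their ratio is bounded above and below by positive constants.

**Lemma 3**

1. *If $\|x-y\|_{y,\delta}\le\eta\le1$, then every local loss $\phi$ satisfies $|\phi(x)-\phi(y)|\le\eta(\phi(y)+\delta)$.*
2. *If $\|x-y\|_{y,\delta}\le1/2$, then $\|\cdot\|_{x,\delta}$ and $\|\cdot\|_{y,\delta}$ are comparable.*
3. *For $R\ge1$, the cube $[-R,R]^d$ has a partition into $O(R^d\delta^{-d/2})$ parts with the following property. If $x,x'$ lie in one part and $\delta\le\delta'\le1$, then $\|x-x'\|_{x,\delta'}=O(1)$, and $\|\cdot\|_{x,\delta'}$ and $\|\cdot\|_{x',\delta'}$ are comparable.*

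**Proof:** For part 1, write $x=y+\eta v$ with $\|v\|_{y,\delta}\le1$. Then $\phi(y+v)+\phi(y-v)\le2\phi(y)+\delta$. Since $\phi\ge0$, each of the two terms obeys this bound. Convexity gives $\phi(y\pm\eta v)\le\phi(y)+\eta(\phi(y)+\delta)$. The lower bound follows from $\phi(x)\ge2\phi(y)-\phi(y-\eta v)$.

The other parts use the following observation. Extend the segment $[x,x']$ at both ends by a constant fraction $t$ of its length. Suppose that $F$ minus some affine function varies by $O(\delta)$ on the extended segment. Then the norms at $x$ and $x'$ are comparable at every scale $\delta'\ge\delta$.

To see this, let $x''=x+t(x-x')$ and $\tau=t/(1+t)$, so that $x=\tau x'+(1-\tau)x''$. By convexity,

$$D(x,\tau v)\le\tau D(x',v)+2\big(\tau F(x')+(1-\tau)F(x'')-F(x)\big)\le D(x',v)+O(\delta).$$

So $\|v\|_{x',\delta'}\le1$ implies $\|v\|_{x,\delta'}=O(1)$. The reverse bound is symmetric.

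For part 2, subtract from $F$ a supporting affine function at $y$. The result lies in $[0,\delta]$ on the segment with endpoints $y\pm2(x-y)$, so the observation applies with $t=1$.

For part 3, fix $x$ in the cube and consider the closed convex set

$$S=\{p:F(x+v)\ge F(x)+\langle p,v\rangle-\delta\ \text{ for all }v\}.$$

Testing Euclidean unit vectors shows that $|p|=O(R)$ on $S$. We claim that the range of $\langle p,v\rangle$ over $S$ has length at least $\frac\delta2\|v\|_{x,\delta}$.

Normalize so that $D(x,v)=\delta$, and take $p_0\in\partial F(x)$. After possibly negating $v$, we have $F(x+v)-F(x)-\langle p_0,v\rangle\ge\delta/2$. Take $p_1\in\partial F(x+v)$. Then $g=\langle p_1-p_0,v\rangle\ge\delta/2$, and for every $z$,

$$F(x+z)\ge F(x+v)+\langle p_1,z-v\rangle\ge F(x)+\langle p_1,z\rangle-g.$$

Averaging this with the subgradient inequality for $p_0$ shows that $p_0+\frac\delta{2g}(p_1-p_0)\in S$. Since also $p_0\in S$, the claim follows.

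The Minkowski–Radon inequality states that, for a linear function on a convex body in $\mathbb R^d$, the maximum exceeds the value at the centroid by at least $1/(d+1)$ of the range. Let $\bar p$ be the centroid of $S$, and let $c_0=1/(4d+4)$. Then

$$F(x+v)\ge F(x)+\langle\bar p,v\rangle-\delta+2c_0\delta\|v\|_{x,\delta}.$$

Round $\bar p$ to a point $p$ of a fixed grid, with $|p-\bar p|\le c_0\sqrt\delta$. Only $O(R^d\delta^{-d/2})$ grid points can arise, and we partition the cube according to $p$. By (6), the function $G=F-\langle p,\cdot\rangle$ satisfies

$$G(x+v)\ge G(x)-\delta+c_0\delta\|v\|_{x,\delta}\qquad\text{for all }v. \tag{7}$$

Let $x,x'$ share the same $p$. Applying (7) at both points gives

$$|G(x)-G(x')|\le\delta,\qquad\|x-x'\|_{x,\delta}+\|x-x'\|_{x',\delta}\le2/c_0.$$

With (6), this proves the distance bound. If $\|v\|_{x,\delta}\le1$, then

$$G(x+v)\le2G(x)+\delta-G(x-v)\le G(x)+2\delta,$$

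and likewise at $x'$. Hence $G$ lies in $[G(x)-\delta,\,G(x)+3\delta]$ on the segment $[x,x']$ extended by the fraction $c_0/2$. The observation gives comparability. **q.e.d.**

### B.2 A cache of exit profiles

**Lemma 4** *Fix an integer $q\ge1$. Let $0<\eta\le1/2$ and $R\ge1$, and suppose that an oracle evaluates $f$ to within $\delta/16$. There is an incrementally built tree that assigns each query $x\in[-R,R]^d$ to a leaf whose center $y$ satisfies $\|x-y\|_{y,\delta}\le\eta$. For any sequence of queries:*

- *it creates $O(R^d\eta^{-dq}\delta^{-d/2})$ vertices, each centered at a query;*
- *creating a vertex takes $O(\log(3/\delta))$ operations and oracle calls, at points within distance $2d$ of its center;*
- *apart from creations, a query takes $O((R/\eta)^d\delta^{-d/q})$ operations and no oracle calls.*

**Proof:** Let $\delta_j=\delta^{j/q}$. A vertex at depth $j\in\{1,\dots,q\}$ stores a center $y$ and a basis $v_1,\dots,v_d$. The basis is chosen so that the norm $N(\sum a_kv_k)=d\|a\|_\infty$ satisfies

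$$\|\cdot\|_{y,\delta_j}\le N\le8d\,\|\cdot\|_{y,\delta_j}. \tag{8}$$

*Finding the basis.* Accept a vector $v$ if the oracle's estimate of $D(y,v)$ is at most $3\delta_j/4$. The estimate has error at most $\delta_j/4$. So, in the norm $\|\cdot\|_{y,\delta_j}$, accepted vectors have norm at most $1$, and vectors of norm at most $1/2$ are accepted.

Start from the coordinate vectors scaled by $\delta/3$. Test the $O(1)$ candidates $\sum a_kv_k$ with $a\in\frac1{2d}\mathbb Z^d$ and $\|a\|_\infty=2$. If one is accepted, substitute it for a $v_k$ with $|a_k|=2$, and repeat. Each substitution doubles the absolute determinant, while $|v_k|\le1$ throughout. There are therefore at most $d\log_2(3/\delta)$ substitutions.

At the end, every candidate has norm above $1/2$. Every combination with $\|a\|_\infty=2$ is within norm $1/4$ of a candidate, so it has norm above $1/4$. This gives the right inequality in (8). The triangle inequality gives the left one.

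*Queries.* A query $x$ descends from the root to depth $q$. At each step it moves to a child with $N(x-y)\le\eta$, creating a child centered at $x$ if there is none. Thus, if $y'$ is created after its sibling $y$ at depth $j$, then

$$\|y'-y\|_{y,\delta_j}>\eta/(8d). \tag{9}$$

*Number of children.* We use the volume bound that a ball of radius $r$, in any norm on $\mathbb R^d$, contains at most $(1+2r/r')^d$ points that are $r'$-separated. By (6) and (9), the root has $O((R/(\eta\delta_1))^d)$ children.

Now let $z$ be the center of a vertex at depth $j-1\ge1$. Its children lie within distance $\eta$ of $z$ in $\|\cdot\|_{z,\delta_{j-1}}$. By (6), (9) and Lemma 3(2), they are $\Omega(\eta\delta^{1/q})$-separated in that norm. There are thus $O(\delta^{-d/q})$ of them. This proves the query bound.

*Number of vertices.* Fix a part from Lemma 3(3) and a point $x^0$ in it. Suppose that a query from this part visits a depth-$j$ vertex with center $y$. By Lemma 3(2) and 3(3), the norms $\|\cdot\|_{y,\delta_j}$ and $\|\cdot\|_{x^0,\delta_j}$ are comparable, and $\|y-x^0\|_{x^0,\delta_j}=O(1)$. By (9), queries from this part visit $O(\eta^{-d})$ children of any one vertex, and so $O(\eta^{-dq})$ vertices in all. Every vertex is visited by the query that creates it. Summing over parts finishes the proof. **q.e.d.**

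### B.3 Building the graph

Set $q=\lceil d/\zeta\rceil$, $\eta=1/(32H)$ and $R=(2d+1)H$. Let $\delta$ be the largest power of $2^{-q}$ that is at most $\alpha/(3H^2)$. Keep one cache for each internal representative state. Each leaf stores the affine value function of a policy. We use two mutually recursive procedures.

- $\mathrm{Eval}(s,x)$ returns the function stored at the leaf to which the cache of $s$ assigns $x$. At an exit, it returns that exit's exact value function.
- $\mathrm{Backup}(s,x)$ forms $\ell^a=\bar r(s,a)+\sum_{s'}P(s'|s,a)\,\mathrm{Eval}(s',x)$ for both actions, summing over all listed successors. It returns the one that is larger at $x$.

The cache of $s$ uses the value of $\mathrm{Backup}(s,x)$ at $x$ as its oracle. A new leaf with center $y$ stores $\mathrm{Backup}(s,y)$.

The leaves are the nodes of the loss graph. A leaf points to the leaves and exits used by the Eval calls of its backup. Its costs are

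$$c(\nu,a)=\max_{a'}\ell^{a'}(y)-\ell^a(y).$$

Process the entries backward from $\tilde V(s_e)=0$. For entry $i$, put $x_i=(\tilde V(e_{i,j})-\tilde V(e_{i,0}))_{j=1}^d$ and $\ell=\mathrm{Eval}(s_i,x_i)$. Set $\tilde V(i)=\tilde V(e_{i,0})+\ell(x_i)$, and let $\nu_i$ be the leaf used.

Each $\tilde V(i)$ is the value of a policy, so $x_i\in[-H,H]^d$. Each level of recursion moves a query by at most $2d$, so all queries lie in $[-R,R]^d$. All costs are then at most $2R+H=\bar c$.

**The oracles are accurate.** Let $m(s)\le H$ be the length of the longest path from $s$ to an exit. We claim that $\mathrm{Eval}(s,x)$ has local loss at most $2m(s)\eta\delta\le\delta/16$ at $x$. This is clear at exits. By induction, a backup at $s$ has local loss at most $2(m(s)-1)\eta\delta$ at its own argument, so Lemma 4 applies to the cache of $s$. By Lemma 3(1), moving from a center to the query adds at most $2\eta\delta$. This proves the claim. Induction over entries then gives $0\le V^*-\tilde V\le H\delta/16$.

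**The graph is accurate.** Suppose $x$ is assigned to a leaf $\nu$ of $s$ with center $y$. Let $\pi$ be a policy from $s$ with first action $a$. Let $C_\pi(\nu)$ be its expected cost from $\nu$ until it exits. We claim that, for $m\ge m(s)$,

$$(1-\eta)^mC_\pi(\nu)-m\delta\ \le\ \phi_\pi(x)\ \le\ (1+\eta)^m\big(C_\pi(\nu)+m\delta\big). \tag{10}$$

At exits, both the loss and the cost vanish. Otherwise, let $\pi_{s'}$ be the continuation of $\pi$ at $s'$. Then

$$\phi_\pi(y)=\Big(f_s(y)-\bar r(s,a)-\sum_{s'}P(s'|s,a)f_{s'}(y)\Big)+\sum_{s'}P(s'|s,a)\,\phi_{\pi_{s'}}(y).$$

The first term is within $\delta/16$ of $c(\nu,a)$. The induction hypothesis with $m-1$ applies to each $\phi_{\pi_{s'}}(y)$, because $y$ was assigned to $\nu[s']$. Lemma 3(1) gives

$$(1-\eta)\phi_\pi(y)-\eta\delta\le\phi_\pi(x)\le(1+\eta)\phi_\pi(y)+\eta\delta.$$

Since $1/16+\eta\le1$, this proves (10).

Now let $\pi$ be a policy for the whole MDP. Telescope $\tilde V$ over the at most $H$ subMDP visits of an episode. A visit entered at $i$ contributes, in conditional expectation, the local loss of the continuation of $\pi$ at $x_i$, minus the local loss of $\mathrm{Eval}(s_i,x_i)$. So $\Delta(\pi)$ is within $H\delta/16$ of the expected sum of the local losses of $\pi$. Apply (10) with $m=H$, and note that $(1\pm\eta)^H\in[0.96,1.04]$. We obtain

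$$\Delta(\pi)\le2C(\pi)+3H^2\delta,\qquad C(\pi)\le2\Delta(\pi)+3H^2\delta,$$

which imply (1).

**Running time.** The caches create $\tilde O(KM\alpha^{-d/2})$ vertices. Each creation directly issues $\tilde O(1)$ Eval calls, and the entries issue at most $L$ more. Apart from creations, each call costs $\tilde O(\alpha^{-\zeta})$.

All numbers have $\tilde O(1)$ bits. Indeed, stored coefficients and the values $\tilde V$ are sums of products of polynomially many (in $H$) dyadic inputs. All displacements of queries have a common denominator $3\delta^{-1}(2d)^{O(\log(3/\delta))}$. **q.e.d.**

## C Proofs for Section 5

### C.1 Proof for Proposition 2

Let $z_t=2^{t-1}h$ and $w_t=(2^t-1)h$. Given $\sigma$, define

$$y_0=0,\qquad y_t=\sigma_t(y_{t-1}+z_t),\qquad x=x(\sigma)=y_b.$$

If $|w|\le w_{t-1}$, then $h\le w+z_t\le w_t$. By induction, $|y_t|\le w_t$ and $\sigma_ty_t\ge h$ for $t\ge1$.

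The states are $(t,w)$ with $0\le t\le b$ and $w\in\{\pm w_t\}$. The start state is $(0,0)$. At $(t-1,w)$, action $a\in\{\pm1\}$ earns

$$\tfrac12-z_tw-\tfrac12z_t^2+h^2\,\mathbf 1[t=t_0,\ a\in B].$$

This reward lies in $[0,1]$ because $|w|\le z_t\le1/2$. The next state is $(t,w')$, where $w'\in\{\pm w_t\}$ has mean $a(w+z_t)$. At $(b,w)$ the reward is zero, and the agent exits at $e_\pm$ with probability $(1\pm w)/2$. The subMDP does not depend on $\sigma$.

We show by backward induction that the optimal value is

$$V(t,w)=J(e_-)+x+\frac{b-t}2+\frac{x^2-y_t^2}2+wy_t+h^2\,\mathbf 1[t<t_0,\ \sigma_{t_0}\in B].$$

For $t=b$, this equals $J(e_-)+x+wx$, as required. At $(t-1,w)$, the action affects the expected next value only through the term $a(w+z_t)y_t$. This term is at least $h^2$ for $a=\sigma_t$, and at most $-h^2$ otherwise. The bonus of $h^2$ cannot reverse the comparison, so $a=\sigma_t$ is optimal. With $y=y_{t-1}$ and $z=z_t$, the identity

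$$-zw-\tfrac12z^2-\tfrac12(y+z)^2+(w+z)(y+z)=wy-\tfrac12y^2$$

completes the induction. Evaluating at $(0,0)$ gives the statement. **q.e.d.**

### C.2 Proof for Theorem 2

Suppose such an agent exists. Put $\chi=\mu+\min\{\lambda,\kappa+\omega d/2\}$, so that $\chi>\beta\ge1>\kappa+\mu$. Fix $\chi'\in(\beta,\chi)$ and let $\tau=\chi'/\chi<1$.

Fix $k$, and take a $k$-CNF formula with $n$ variables and $m=n^{O(k)}$ clauses. Set

$$T=\lceil2^{n/\chi'}\rceil,\qquad n_1=\lfloor\kappa n/\chi\rfloor,\qquad b=\left\lceil\frac{(\chi-\kappa-\mu)n}{\chi d}\right\rceil,\qquad n_3=n-n_1-db.$$

Write an assignment as $(\xi,\sigma,\psi)$, with blocks of $n_1$, $db$ and $n_3$ variables. Split $\sigma$ into strings $\sigma^1,\dots,\sigma^d$ of length $b$. Let $h=2^{-b}$ and $g=h^2/(dm)$. The block $\xi$ will select a class, $\sigma$ a copy of that class, and $\psi$ a path inside the copy.

**Tests.** A test is specified by one variable of $\sigma$ and a set $B\subseteq\{\pm1\}$. It is true if that variable lies in $B$. Tests thus include the literals in $\sigma$ and both Boolean constants.

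To run a test, draw $j\in\{1,\dots,d\}$ uniformly and enter a reader with $e_-=e_0$ and $e_+=e_j$. If the variable belongs to $\sigma^j$, this reader uses the variable's position and the set $B$. Otherwise it uses the empty set.

Suppose that $J(e_j)-J(e_0)=2x(\sigma^j)$ for all $j$. By Proposition 2, the test has optimal value

$$J(e_0)+\frac b2+Z(\sigma)+\frac{h^2}d\,\mathbf 1[\text{the test is true}],\qquad Z(\sigma)=\frac1d\sum_j\Big(x(\sigma^j)+\frac{x(\sigma^j)^2}2\Big).$$

**Classes.** For each $\xi$, define a subMDP $\mathcal N_\xi$ with exits $e_0,\dots,e_d$. The agent first chooses $\psi$ in a binary tree. A clause is then drawn uniformly. If $(\xi,\psi)$ satisfies the clause, a constant true test is run. Otherwise, the agent chooses among a constant false test and the tests for the clause's literals in $\sigma$. All choices and draws are implemented by binary trees with zero rewards.

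**Wiring.** From $s_0$, the agent chooses $(\xi,\sigma)$ in a binary tree. Each leaf is the start state of a separate copy of $\mathcal N_\xi$.

Let $p=\lceil\log_2(4/g)\rceil=O(n)$. For this copy, let $J(e_0)$ be $4-Z(\sigma)$ rounded down to a multiple of $2^{-p}$, and let $J(e_j)=J(e_0)+2x(\sigma^j)$. All these values are multiples of $2^{-p}$ in $(0,8)$.

Each exit realizes its value $J$ through its own chain of $p+3$ fair coin flips. If the first head occurs at flip $t$ and the $t$-th binary digit of $J/8$ is one, the agent passes through eight states of reward one and terminates. In all other cases it terminates without reward, passing through a zero-reward state if no head occurs.

Every non-terminal state outside the copies forms its own subMDP. These fall into four classes: a binary choice, a fair coin, a step of reward one, and a step of reward zero. Each has at most two exits.

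**Sizes.** For large $n$, we have

$$K\le2^{n_1}+4\le T^\kappa+4,\qquad M\le2^{n_3}\mathrm{poly}(n)\le T^{\tau\mu}\mathrm{poly}(n),$$

$$L\le2^{n_1+db}\mathrm{poly}(n)\le T^{\tau\lambda}\mathrm{poly}(n),\qquad1/g\le T^{\tau\omega}\mathrm{poly}(n),$$

and $H=O(n)$. Since $\tau<1$, the instance lies in $\mathcal F_T$. Its description can be written in time $(T^{\kappa+\mu}+T^\lambda)\,\mathrm{poly}(n)$.

**Reduction.** The first $n$ steps of an episode are deterministic, earn nothing, and select an assignment. If that assignment satisfies $m'$ clauses, the optimal value from that point on lies in

$$\left[4+\tfrac b2+gm'-\tfrac g4,\ \ 4+\tfrac b2+gm'\right].$$

So if the formula is satisfiable, each episode that selects a non-satisfying assignment loses at least $3g/4$ in expectation.

Simulate the agent for $T$ episodes, and accept if it ever selects a satisfying assignment. An unsatisfiable formula is never accepted. If a satisfiable formula is rejected with probability $\varepsilon$, then the regret is at least $3\varepsilon gT/4$. Hence $\varepsilon=O(T^{-\omega}/g)=o(1)$.

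Each transition can be sampled to negligible error in time $\mathrm{poly}(n)$. The total time is therefore $T^\beta\mathrm{poly}(n)=2^{(\beta/\chi')n}\mathrm{poly}(n)$. The ratio $\beta/\chi'<1$ does not depend on $k$, which contradicts Assumption 1. **q.e.d.**

## D Proof for Corollary 1

**Upper bound.** Run Algorithm 1 with $\epsilon=T^{-\omega}$, where $0<\omega<(1-\kappa-\mu)/2$. By Theorem 1, the regret is $O(T^{1-\omega})$. If $\beta>\lambda+\mu$, the time is $\tilde O(T+LM)=O(T^\beta)$. Otherwise, also require $\omega<2(\beta-\kappa-\mu)/d$. The time is then

$$\tilde O\big(T+T^{\zeta\omega}(T^\lambda+T^{\kappa+\mu+\omega d/2})\big),$$

which is $O(T^\beta)$ for small enough $\zeta$. Letting $\omega$ approach its supremum gives the upper bound on $\rho^*$.

**Lower bound.** Let a binary choice tree select one of $\Theta(T^\kappa)$ subMDPs, each in its own class. Let each of these be a choice tree with $\Theta(T^\mu)$ leaves, which pay Bernoulli rewards and terminate. For suitable constants this MDP lies in $\mathcal F_T$. It is a Bernoulli bandit with $A=\Theta(T^{\kappa+\mu})$ arms.

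For $2\le A\le T$, every agent has regret $\Omega(\sqrt{AT})$ on some $A$-armed Bernoulli bandit [Auer et al., 2002]. Thus $\rho^*\ge(1+\kappa+\mu)/2$ at every budget.

Finally, suppose $\beta<\lambda+\mu$. Theorem 2 excludes regret $O(T^{1-\omega})$ for every $\omega>2(\beta-\kappa-\mu)/d$. Thus $\rho^*\ge1-2(\beta-\kappa-\mu)/d$. **q.e.d.**
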